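# THE COMPLEXITY OF PREDICTING THE EXTRAGRADIENT METHOD IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This paper asks whether the outcome of the extragradient method can be foreseen at much less cost than running the method. We show that in the worst case it cannot, even for linear programs of a fixed (large) dimension.

Korpelevich [1] proved that the method, with a sufficiently small step, converges to some saddle point whenever one exists. For a linear program with a unique saddle point she also proved geometric convergence and observed that the optimal basis appears after finitely many iterations. This leaves two things undetermined: which saddle point is reached when there are several, and at which iteration the basis appears when there is only one. Later work obtained the geometric rate without uniqueness [2] and gave upper bounds on the time needed to identify the strictly complementary indices [3]. For the related primal-dual hybrid gradient method, all indices are now known to be identified in finite time [4].

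The closest hardness results we know concern other algorithms. Fearnley and Savani [5], continuing [6], showed that finding the solution returned by Dantzig's simplex method is PSPACE-complete. This hardness was carried over to Wolfe's method in [7]. Online gradient descent can encode polynomial-space computations [8]. In all these constructions the dimension grows with the input. Replicator dynamics can simulate Turing machines [9], but in general matrix games, where it need not converge.

For the extragradient method one might expect PSPACE to be the ceiling. The method is commonly regarded as an approximation of the proximal point method [10], whose limit can be approximated in polynomial space (Observation 2). However, the extragradient step can fail to be nonexpansive [12]. In linear programming this happens because its two projections may disagree: a variable can be positive at an iterate and zero at both adjacent trial points. We turn this disagreement into a means of exact computation.

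Our results concern exact arithmetic, a constant step, and the origin as starting point. We prove that deciding which saddle point the method finds is EXPTIME-complete (Theorem 2). When the saddle point is unique, estimating the time at which the basis is found is EXPTIME-hard, even within a certain exponential factor (Theorem 3). Both statements hold in a fixed dimension, where the linear program itself is solved by a bounded number of arithmetic operations. Unlike PSPACE-hardness, they give exponential lower bounds with no unproved hypothesis. The programs constructed are very badly scaled, and nothing is claimed about typical ones.

The overall plan of a clock, an iterated computation and a final recording device follows [5]. The encoding of Turing machines follows [13, 14].

## 1. A Simulation Theorem for the Extragradient Method

**1.** We consider the dual pair

$$(c,x)\to\min,\quad A^Tx\ge b,\quad x\ge0;\qquad (b,y)\to\max,\quad Ay\le c,\quad y\ge0. \tag{1}$$

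Put $u=[x,y]$ and $f(u)=\alpha[Ay-c,\ b-A^Tx]$. The extragradient method with step $\alpha$ is

$$\bar u^k=[u^k+f(u^k)]^+,\qquad u^{k+1}=[u^k+f(\bar u^k)]^+, \tag{2}$$

where $[\cdot]^+$ is the componentwise positive part. Here $f(u)=Mu+q$, with $M$ skew-symmetric and $\|M\|=\alpha\|A\|$. The saddle points form the polyhedron

$$U^*=\{u:\ u\ge0,\ f(u)\le0,\ (q,u)\ge0\}. \tag{3}$$

Since $(q,u)=(u,f(u))$, we have $(q,u)=0$ on $U^*$.

Relations (2) and (3) make sense for any skew-symmetric $M$ and any $q$. By [1, Theorem 2 and inequality (14)], if $\|M\|<1$ and $U^*\ne\emptyset$, then $u^k$ converges to a point $\hat u\in U^*$, and for every $u^*\in U^*$

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(1-\|M\|^2)\|u^k-\bar u^k\|^2. \tag{4}$$

Since $u^*=[u^*+f(u^*)]^+$, we also have

$$\|\bar u^k-u^*\|\le2\|u^k-u^*\|. \tag{5}$$

Conversely, given a skew-symmetric system with $U^*\neq\emptyset$, take $\alpha=1$, $A=M$, $b=q$, $c=-q$. Both problems in (1) then have $U^*$ as their optimal set. Started at the origin, both $x^k$ and $y^k$ coincide with the sequence (2) of the given system. It therefore suffices to construct skew-symmetric systems.

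We call the component of $f$ belonging to a variable $v$ the *force* on $v$ and write it $f[v]$. The vector of ones is $e$. The *length* of rational data is the number of binary digits needed to write them.

**2.** The following theorem shows that a linear program of length $O(\log N)$ can carry out $N$ steps of a prescribed piecewise-linear map, however expanding that map may be.

**Theorem 1.** *Suppose that: a) $F$ maps the cube $[0,1]^{m_0}$ into itself and is composed of rational affine maps and positive parts of coordinates; b) $0<\eta<1$. Then there is an integer $d$ with the following property.*

*Let $N\ge2$, and let $a$ be a rational point of the cube, of length $\langle a\rangle$. In time polynomial in $\log N+\langle a\rangle$ one can construct an integer $T$ and a problem (1) of length $O(\log N+\langle a\rangle)$ that has a $d\times d$ matrix with $\|A\|\le\eta$ and a unique saddle point. For this problem, with $\alpha=1$ and $u^0=0$, the first $m_0$ components of $x^{jT}$ equal $F^{j-1}(a)$ for $j=1,\dots,N$.*

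**Proof.** We write $F$ as a program acting on registers (A). Auxiliary variables execute its instructions on receiving signals (B), and a slow rotation supplies the signals (C, D). We then arrange the start and the finish (E) and check the remaining assertions (F).

*A. The program.* An *instruction* is a map $v\mapsto[v+Yv]^+$ of $R^m_+$, where $Y$ is a rational matrix with zero diagonal and at most one nonzero row. We call the components of $v$ *registers*. There are $m$, $V$ and instructions $Y_1,\dots,Y_H$ which, applied in order, take

$$(a,1,0,\dots,0)\quad\text{to}\quad(F(a),1,0,\dots,0)$$

for every $a$ in the cube, keeping $v$ in $[0,V]^m$.

Indeed, assign a working register to each positive part occurring in $F$ and to each component of $F(a)=[F(a)]^+$. One instruction fills each of these registers, the register containing 1 supplying the constant terms. Then clear the first $m_0$ registers by subtracting $V$ times the unit register, copy the result into them, and clear the working registers.

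For any integer $r\ge1$, an instruction is the same as $r$ repetitions of

$$v\mapsto[v+Yv/r]^+. \tag{6}$$

During these repetitions one register moves monotonically and the others stay fixed.

*B. The gates.* Let $\varepsilon$ be the reciprocal of a large even integer, and put $r=1/(4\varepsilon^4)$. For each $h\le H$ introduce variables $s_h^+,s_h^-,t_h^+,t_h^-\in R^m_+$, called *gates*. Write

$$s_h=s_h^+-s_h^-,\qquad t_h=t_h^+-t_h^-,\qquad W_h=-\varepsilon(I+Y_h),$$

and define

$$\begin{aligned}
f[v]&=-\sum_h(\varepsilon s_h+\varepsilon^2t_h),\\
f[s_h^\pm]&=\pm(\varepsilon v-W_h^Tt_h)-\varepsilon(t_h^++t_h^-)+\psi_he,\\
f[t_h^\pm]&=\pm(\varepsilon^2v+W_hs_h)+\varepsilon(s_h^++s_h^-)+(2/\varepsilon)\psi_he.
\end{aligned}\tag{7}$$

The matrix of (7) in the variables $v,s_h^\pm,t_h^\pm$ is skew-symmetric and has norm $O(\varepsilon)$. In this part the constants in $O(\cdot)$ depend only on the program. The scalars $\psi_h$ are *signals*, to be supplied later. A signal is *high* if it is within $1/10$ of $1$, and *low* if it is within $1/10$ of $-2$.

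Let $v\in[0,V]^m$. If the gates of index $h$ are zero and $\psi_h$ is low, the forces on these gates are negative, so they remain zero. While all gates are zero, $v$ does not move.

Now suppose that all gates vanish at $u^{k-1}$. Suppose also that at the four points $u^{k-1},\bar u^{k-1},u^k,\bar u^k$ the signal $\psi_h$ is respectively low, high, high, low, while all other signals are low. We claim that

$$v^{k+1}=[v+Y_hv/r]^+,\ \text{ where } v=v^{k-1},\ \text{ and all gates vanish at }u^{k+1}. \tag{8}$$

Let $\psi,\psi'$ be the two high values, and omit the index $h$. Nothing has changed at $\bar u^{k-1}$. At $u^k$ the registers still equal $v$, and

$$s^\pm=\psi e\pm\varepsilon v,\qquad t^\pm=(2/\varepsilon)\psi e\pm\varepsilon^2v.$$

At $\bar u^k$ the registers equal $(1-2\varepsilon^2-2\varepsilon^4)v$, and

$$\bar s^\pm=[(\psi'-3\psi)e+O(\varepsilon)]^+=0,\qquad
\bar t^\pm=\big((2/\varepsilon)(\psi+\psi')+2\varepsilon\psi\big)e\mp2\varepsilon^2Yv>0.$$

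Hence the force on $v$ at $\bar u^k$ is exactly $4\varepsilon^4Yv=Yv/r$. The forces on $s^\pm$ and $t^\pm$ there are at most $-1.9+O(\varepsilon)$ and $-3.8/\varepsilon+O(\varepsilon)$. The values of these variables at $u^k$ are at most $1.1+O(\varepsilon)$ and $2.2/\varepsilon+O(\varepsilon)$. Both are therefore projected to zero, which proves (8). No gate has exceeded $5/\varepsilon$.

The errors in the signals have cancelled completely in (8), so an approximate clock will give an exact computation. We now fix a small $\varepsilon$, depending on the program and on $\eta$. From here on, constants may depend on $\varepsilon$, but not on $N$, $T$ or $a$.

*C. The clock.* Put

$$J=2Hr,\qquad T=CN^2,\qquad K=NT+J+3,$$

where $C$ is a sufficiently large integer constant. Consider a complex variable $\zeta$ and real variables $p_1,\dots,p_{J+1}$, with $p_l^0=0$, obeying

$$\begin{aligned}
\bar\zeta^k&=(1+i\sigma)\zeta^k,&\zeta^{k+1}&=\zeta^k+i\sigma\bar\zeta^k=\lambda\zeta^k,\\
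\bar p_l^k&=[p_l^k+\operatorname{Im}(\mu_l\zeta^k)-\tfrac12]^+,\quad&p_l^{k+1}&=[p_l^k+\operatorname{Im}(\mu_l\bar\zeta^k)-\tfrac12]^+,
\end{aligned}\tag{9}$$

where $\lambda=1-\sigma^2+i\sigma$. We shall choose $\sigma,\mu_l,\zeta^0$ so that, for an absolute constant $\chi>0$ and all $0\le k\le K$, $2\le l\le J$,

$$p_{l-1}^k-2p_l^k+p_{l+1}^k=O(N^2/T)+\begin{cases}\chi,&k-l\in\{T,2T,\dots,NT\},\\0&\text{otherwise.}\end{cases}\tag{10}$$

Let

$$G(\tau;\kappa,\nu)=e^{-\nu-\kappa\tau}\sin\tau-\tau/2.$$

For $\kappa=\nu=0$ the critical points of $G$ are nondegenerate. Modulo $2\pi$ they are a minimum at $\tau_0=-\pi/3$ and a maximum at $\pi/3$, and each minimum is lower than the preceding one. Thus $G$ returns to the level $G(\tau_0)$ at a unique point $\tau_1\in(\pi/3,5\pi/3)$. Put $\chi=\tfrac12-\cos\tau_1>0$.

By the implicit function theorem, this picture persists on $[-\pi,2\pi]$ for small $\kappa,\nu$, and the minimum and the return point depend smoothly on the parameters. Differentiating the equality of the two levels, and using $G_\tau=0$ at the minimum, we find that the return point is

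$$\tau_1+\gamma_0\kappa+\gamma_1\nu+O(\kappa^2+\nu^2),\qquad
\gamma_0=\frac{\tau_0\sin\tau_0-\tau_1\sin\tau_1}{\chi},\quad
\gamma_1=\frac{\sin\tau_0-\sin\tau_1}{\chi}. \tag{11}$$

Choose

$$\theta=\frac{2\pi}{T-\pi\gamma_1},\qquad\varphi=\tau_1+\frac{\gamma_0\theta}2,$$

and let $\sigma$ be the positive root of $\sigma=(1-\sigma^2)\tan\theta$. Then $\sigma=\theta+O(\theta^3)$ and $|\lambda|^2=1-\sigma^2+\sigma^4$. Consequently $\lambda=e^{(i-\kappa)\theta}$ with $\kappa=\theta/2+O(\theta^3)$. Put

$$\zeta^0=\theta^{-1}e^{(i-\kappa)\varphi}(\lambda-1),\qquad
\mu_l=\frac{\lambda^{-l}}{1+i\sigma},\qquad
g(\omega)=\theta^{-1}G(\theta\omega+\varphi;\kappa,0).$$

We have $|\zeta^0|=1+O(1/T)$ and $\mu_l=1+O(1/T)$, and direct substitution gives

$$\operatorname{Im}(\mu_l\bar\zeta^k)-\tfrac12=g(k+1-l)-g(k-l).$$

Thus $p_l^k$ satisfies Lindley's recursion from queueing theory. By induction, it equals $g(k-l)$ minus the minimum of $g$ over the integers in $[-l,k-l]$.

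Define

$$R(\omega)=g(\omega)-\min_{-J-1\le\omega'\le\omega}g(\omega').$$

The function $g$ decreases on $[-J-1,0]$, and $g''=O(1/T)$. A minimum over an interval with integer ends is attained either at an end or where $g'=0$. Hence

$$p_l^k=R(k-l)+O(1/T). \tag{12}$$

Since $G(\tau+2\pi j;\kappa,0)=G(\tau;\kappa,2\pi j\kappa)-\pi j$, formula (11) shows that for $1\le j\le N$ the $j$-th return point of $g$ is

$$\omega_j=\theta^{-1}\big(2\pi j+\gamma_0(\kappa-\theta/2)+2\pi j\gamma_1\kappa+O(j^2\theta^2)\big)=jT+O(N^2/T).$$

Between the $j$-th minimum and $\omega_j$, the function $R$ differs from $g$ by a constant. Elsewhere on $[-J-1,K]$ it is zero. Therefore $R'$ is continuous except for jumps of size $\chi+O(N/T)$ at the points $\omega_j$, and $R''=O(1/T)$ on each smooth piece. It follows that

$$R(\omega+1)-2R(\omega)+R(\omega-1)=\sum_{j=1}^N\big(\chi+O(N/T)\big)\big[1-|\omega-\omega_j|\big]^++O(1/T).$$

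Together with (12), this proves (10). From (9) and (12) we also have

$$p_l^k=O(T),\qquad\bar p_l^k=p_l^{k+1}+O(1/T). \tag{13}$$

*D. Joining the clock to the gates.* Let $\Lambda=T^3$. Replace $\sigma,\mu_l,\zeta^0,\chi$ by approximations of length $O(\log T)$ and error at most $\Lambda^{-2}$. These are computable in time polynomial in $\log T$, since $\tau_1$ is a simple root of an elementary equation.

Introduce nonnegative variables $z_1,z_2,P_1,\dots,P_{J+1}$, and regard

$$\zeta=\Lambda^{-2}(z_1+iz_2)-2-2i,\qquad p_l=P_l/\Lambda$$

as abbreviations. Let $S_h$ be the set of the $r$ even integers $l$ with $2(h-1)r<l\le2hr$. Define

$$\begin{gathered}
f[z_1]+if[z_2]=i\sigma\Lambda^2\zeta,\qquad f[P_l]=\Lambda\big(\operatorname{Im}(\mu_l\zeta)-\tfrac12\big),\\
\psi_h=-2+\frac3\chi\sum_{l\in S_h}(p_{l-1}-2p_l+p_{l+1}).
\end{gathered}\tag{14}$$

Now $z$ acts on $P$, and $P$ on the gates, with coefficients $O(1/\Lambda)$. To make the matrix skew-symmetric we add the opposite entries, by which $P$ acts on $z$ and the gates act on $P$.

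Start from $\zeta=\zeta^0$ and $v=(a,1,0,\dots,0)$, with all other variables zero. We argue by induction along the points $u^0,\bar u^0,u^1,\dots,\bar u^{K-1}$. Suppose that at all points preceding a given one:

- $|\zeta|\le3/2$;
- each $p_l$ is within 1 of its value in part C;
- the gates are at most $5/\varepsilon$.

The rounding and the added entries then perturb the equations (9) by $O(T/\Lambda^2)$ for $\zeta$ and by $O(1/\Lambda^2)$ for $p_l$. Since $|\lambda|<1$, the accumulated error in $\zeta$ is $O(KT/\Lambda^2)$. In particular $z_1$ and $z_2$ stay positive and are not affected by projection. Since $[\cdot]^+$ is nonexpansive and $K\le T^2$, the accumulated error in $p_l$ is $O(K^2T/\Lambda^2)=O(1/T)$.

Thus the first two bounds hold at the given point as well. By (10) and (13), for large $C$ the signal $\psi_h$ is high at $\bar u^{k-1}$ and $u^k$ when

$$k=jT+l,\qquad 1\le j\le N,\quad l\in S_h,$$

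and is low at all other points. Part B therefore applies and gives the third bound, completing the induction.

By (6) and (8), the program is executed once between times $jT+1$ and $jT+J+1$, for each $j\le N$. Between these rounds $v$ is constant. The last round ends at time $K-2$.

*E. Starting and stopping.* It is convenient to number the origin $u^{-1}$. We add three variables: a pulse $w_1$, a timer $w_2$ and a brake $w_3$. Their forces are

$$\begin{aligned}
f[w_1]&=Q-\varepsilon w_2-(\xi,[z,v])/Q,\\
f[w_2]&=D+\varepsilon w_1-\varepsilon w_3,\\
f[w_3]&=\varepsilon(w_2-E)+\varepsilon(e,v).
\end{aligned}\tag{15}$$

To preserve skew-symmetry we add $w_1\xi/Q$ to the force on $[z,v]$ and $-\varepsilon w_3e$ to the force on $v$.

The $v$-part of $\xi$ is $(a,1,0,\dots,0)$. Its $z$-part consists of the real and imaginary parts of

$$\Lambda^2\big(\zeta^0+2+2i-i\sigma(2\sigma-2-2i)\big).$$

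Both are positive, so $\xi\ge0$. The constants are

$$Q=\big\lceil\max\{(e,\xi),2mV\}/\varepsilon\big\rceil,\qquad D=Q/\varepsilon,\qquad E=(K-\tfrac12)D+\varepsilon Q.$$

At $\bar u^{-1}$ the only nonzero variables are $z_1=2\sigma\Lambda^2$, $w_1=Q$ and $w_2=D$. Both there and at the origin, $\psi_h=-2$ and $f[P_l]=\Lambda(-\tfrac52+O(1/T))<0$. Consequently $u^0$ is exactly the starting state of part D, with $w_1=w_3=0$ and $w_2=D+\varepsilon Q$. As long as $w_2\ge D$, the force on $w_1$ is nonpositive and $w_1$ stays zero.

The timer now gains $D$ at each iteration and reaches $E-D/2$ at time $K-2$. Since $(e,v)\le D/2$, the brake is zero up to and including $\bar u^{K-2}$. The $N$ rounds therefore proceed as in part D. After the shift of indices by one, this gives the asserted values of $x^{jT}$.

At $u^{K-1}$ we have $w_2=E+D/2$ and $\varepsilon D/2\le w_3\le\varepsilon D$, and at $\bar u^{K-1}$ the brake is twice as large. Since $\varepsilon^2D/2\ge V$, we get $\bar v^{K-1}=v^K=0$. The signals are low during these last steps, so the gates remain zero. Moreover,

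$$E\le w_2^K\le E+2D,\qquad 0\le w_3^K\le3\varepsilon D.$$

We claim that at all iterates and trial points from $u^K$ on,

$$v=0,\qquad s_h^+=s_h^-,\qquad t_h^+=t_h^-,\qquad w_1=0. \tag{16}$$

By (7) and (15), these equalities are preserved while $w_2\ge D$, whatever the signals do. While they hold, the pair $[w_2,w_3]$ follows a separate process (2), with saddle point $[E,D/\varepsilon]$. At time $K$ the pair is within $2D/\varepsilon$ of this point. By (4) and (5), at its later iterates and trial points

$$w_2\ge E-4D/\varepsilon\ge D,$$

provided $C$ is large. This proves (16).

*F. Uniqueness, norm and length.* Let $u^*$ have

$$z_1=z_2=2\Lambda^2,\qquad w_2=E,\qquad w_3=D/\varepsilon,$$

and all other components zero. The forces on these four variables vanish, and all other forces are strictly negative. Hence $u^*\in U^*$. For any $u\in U^*$, skew-symmetry gives

$$(u,f(u^*))+(u^*,f(u))=(q,u)+(q,u^*)=0. \tag{17}$$

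Both terms on the left are nonpositive, so both vanish. Thus $u$ is zero outside the same four variables, and the forces on these four vanish at $u$. By (14) and (15), $u=u^*$.

The number of variables depends only on the program and $\varepsilon$. The norm of the matrix is at most $C'\varepsilon+O(1/T)$, where $C'$ depends only on the program. It is at most $\eta$ when $\varepsilon$ is small and $C$ is large. Every coefficient has length $O(\log N+\langle a\rangle)$ and is computable in polynomial time. This completes the proof.

## 2. The Limit Point and the Time of Finding the Optimal Basis

Throughout this section problem (1) has rational data and a saddle point, $0<\alpha\|A\|<1$, and $u^0=0$. We write $L$ for the length of $A,b,c,\alpha$ and $\hat u=[\hat x,\hat y]$ for the limit of (2). Running times refer to deterministic Turing machines, and EXPTIME is the class of problems solvable in time $2^{\operatorname{poly}(L)}$.

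**1.** We begin with the question of which saddle point is found.

**Theorem 2.** *a) The point $\hat u$ can be computed with error at most $1/3$ in time $2^{\operatorname{poly}(L)}$, and in time $2^{O(L)}$ if the dimensions of $A$ are fixed.*

*b) For every $0<\eta<1$ there are $d$ and $\rho>0$ such that distinguishing $\hat x_1=0$ from $\hat x_1\ge1$ is EXPTIME-complete, and is impossible in time $O(2^{\rho L})$, already for problems with a $d\times d$ matrix, with $\alpha\|A\|\le\eta$, and whose primal and dual optimal sets are rays.*

**Proof.** a) We use Hoffman's inequality: the distance from a point to the nonempty polyhedron (3) is at most a constant times the largest violation of its defining inequalities. By the standard determinant estimates [15, chap. 10], there is a number $\Delta=2^{\operatorname{poly}(L)}\geq 1$ bounding this constant and also

$$\|q\|,\qquad \operatorname{dist}(0,U^*),\qquad \frac1{\det(I-M^TM)}.$$

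The last quantity is at least $1/(1-\|M\|^2)$. In fixed dimension one may take $\Delta=2^{O(L)}$.

By (4), $\|u^k\|\le2\Delta$ and $\|f(u^k)\|\le3\Delta$. Put $\delta_k=\|u^k-\bar u^k\|$. Componentwise, $u^k-\bar u^k=\min\{u^k,-f(u^k)\}$. Hence $f(u^k)\le\delta_ke$, and

$$|(q,u^k)|=|(u^k,f(u^k))|\le\delta_k\big(\|u^k\|+\|f(u^k)\|\big)\le5\Delta\delta_k.$$

It follows that

$$\operatorname{dist}(u^k,U^*)\le5\Delta^2\delta_k. \tag{18}$$

Substituting in (4), we see that each iteration multiplies the squared distance to $U^*$ by at most $1-1/(25\Delta^5)$. Using (4) once more,

$$\|u^k-\hat u\|\le2\operatorname{dist}(u^k,U^*)\le2\Delta\exp\big(-k/(50\Delta^5)\big). \tag{19}$$

So $O(\Delta^6)$ iterations suffice. They can be carried out exactly, because each half-step multiplies the common denominator by a fixed integer of length $\operatorname{poly}(L)$. This proves a), and with it membership in EXPTIME.

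b) Fix an EXPTIME-complete language that is decidable in time $2^{O(n)}$ on words of length $n$, but not in time $O(2^n)$. To obtain one, take the disjoint union of a suitably padded EXPTIME-complete language and a language given by the time hierarchy theorem [16].

Fix a machine deciding this language in $2^{O(n)}$ steps on a single two-way tape with symbols 0 and 1. The symbol 0 serves as the blank, and each input letter is written in two cells. The accepting and rejecting states are never left, and neither is the initial state.

Encode a configuration by the indicator vector of its state, with the accepting state first, and by two numbers for the two halves of the tape. A half with symbols $g_1,g_2,\dots$ is represented by $\omega=\sum_j2g_j3^{-j}$. The scanned cell begins the right half. The first symbol is recovered as

$$g_1=[3\omega-1]^+-[3\omega-2]^+.$$

Deleting it gives $3\omega-2g_1$, and prefixing a symbol $g_0$ gives $(\omega+2g_0)/3$.

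For each pair $\pi$ of a state and a scanned symbol, the code $F_\pi$ produced by the corresponding rule is therefore affine in the present code and the two first symbols. The indicator $\iota_\pi$ that this rule applies is a product of two bits, that is, the positive part of their sum minus one. For a large constant $B$, the map

$$\sum_\pi[F_\pi-B(1-\iota_\pi)e]^+$$

performs one step of the machine on every valid code. Applying $\omega\mapsto[\omega]^+-[\omega-1]^+$ to each component gives a map $F$ as required in Theorem 1.

Given a word of length $n$, take for $a$ the code of the initial configuration, and for $N=2^{O(n)}$ a bound on the running time. The construction of Theorem 1 gives a system of fixed dimension and length $O(n)$. Add two variables $\ell,\ell'$ with

$$f[\ell]=\varepsilon\ell'-\beta,\qquad f[\ell']=\varepsilon\Big(v_1-\ell-\frac1{2r}\Big),\qquad 0\le\beta\le\varepsilon^6, \tag{20}$$

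and add $-\varepsilon\ell'$ to the force on $v_1$. The matrix is still skew-symmetric, and its norm is at most $\eta$ if $\varepsilon$ and $C$ were suitably chosen. As long as $v_1$ has been zero at all iterates and trial points, the new variables stay zero and do not affect the others.

If the word is rejected, $v_1$ is zero during all $N$ rounds by parts A and B. It is zero forever after by part E. Hence

$$\ell^k=0\quad\text{for all }k. \tag{21}$$

If the word is accepted, $v_1$ first becomes positive when the value 1 starts to be copied into it. At that iterate $v_1^k=1/r$. The next trial value of $\ell'$ is $\varepsilon/(2r)$, and so

$$\ell^{k+1}=2\varepsilon^6-\beta\ge\varepsilon^6. \tag{22}$$

Whatever happens later, (20) shows that $\ell$ decreases by at most $\beta$ per iteration.

Take $\beta=0$. The argument based on (17) now determines every component of a saddle point except $\ell$, and every $\ell\ge0$ is admissible. Thus $U^*$ is a ray. By (21) and (22), the limit of $\ell^k$ is zero for a rejected word and at least $\varepsilon^6$ for an accepted one.

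Multiplying $q$ by $\varepsilon^{-6}$ multiplies the whole trajectory by $\varepsilon^{-6}$. Do this, list $\ell$ first, and pass to problem (1). We obtain a polynomial-time reduction with $L=O(n)$, which proves EXPTIME-hardness. For small enough $\rho$, an algorithm with running time $O(2^{\rho L})$ would decide our language in time $O(2^n)$, contrary to its choice. This completes the proof.

**2.** Now suppose, as in [1, Theorem 3], that the saddle point $u^*$ is unique. Denote by $k^*$ the first iteration from which onward $u^k$ has the same set of positive components as $u^*$. This is the moment at which the finite method of [1, Observation 1] has its optimal basis for good.

**Theorem 3.** *For problems with a unique saddle point:*

*a) $k^*$ is at most $2^{\operatorname{poly}(L)}$ and can be computed in time $2^{\operatorname{poly}(L)}$. Both bounds become $2^{O(L)}$ if the dimensions of $A$ are fixed.*

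*b) For every $0<\eta<1$ there are $d$ and $\rho>0$ such that finding an integer between $k^*$ and $2^{\rho L}k^*$ is EXPTIME-hard, and is impossible in time $O(2^{\rho L})$, already for problems with a $d\times d$ matrix and $\alpha\|A\|\le\eta$.*

**Proof.** a) A unique saddle point is strictly complementary [1, formula (25)], so no component of $u^*+f(u^*)$ is zero. It is also a vertex of (3). Enlarging $\Delta$ within the same bounds, we may assume that all these components have modulus at least $1/\Delta$.

By (5), the vector $u^k+f(\bar u^k)$ is within $3\|u^k-u^*\|$ of $u^*+f(u^*)$. Once $\|u^k-u^*\|<1/(3\Delta)$, all subsequent iterates therefore have the correct positive components. By (19) this happens within $O(\Delta^6)$ iterations, and $k^*$ is found by carrying them out.

b) Use the system (20) with $\beta>0$. Extend the point $u^*$ of part F by $\ell=\ell'=0$. The forces on $\ell$ and $\ell'$ are strictly negative there, so (17) shows that the saddle point is unique.

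For a rejected word the trajectory does not depend on $\beta$. Applying a) with $\beta=\varepsilon^6$, we obtain an integer constant $C_1$ such that $k^*\le2^{C_1n}$ for all rejected words and all $0<\beta\le\varepsilon^6$.

Now choose $\beta=\varepsilon^62^{-3C_1n}$. The length of the problem is at most $C_2n$ for a constant $C_2$. For an accepted word, (22) shows that $\ell$ is positive at $2^{3C_1n}$ or more consecutive iterates. Since $\ell=0$ at the saddle point, $k^*\ge2^{3C_1n}$.

If $\rho\le C_1/C_2$, an estimate of the stated quality is at most $2^{2C_1n}$ for a rejected word and at least $2^{3C_1n}$ for an accepted one. It therefore decides the language. The lower bound on the running time follows as in Theorem 2, after decreasing $\rho$ if necessary. This completes the proof.

**Observation 1.** Theorems 2 and 3 allow $\alpha\|A\|$ to be as small as we please, so the hardness is not an effect of approaching the boundary of convergence. It also holds for the step $\alpha=1/(\sqrt2\|A\|)$ that optimizes the rate estimate in [1].

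To see this, take $\eta\le1/\sqrt2$ and append three separate variables with constant terms $-1$. Let their skew-symmetric matrix have first row $(0,\tfrac12,\tfrac12)$ and no other nonzero entry above the diagonal. This block has norm $1/\sqrt2$. Its variables are zero along the whole trajectory and, by (17), at every saddle point.

**Observation 2.** For the proximal point method

$$u^{k+1}=[u^k+f(u^{k+1})]^+,$$

the decision problem of Theorem 2 belongs to PSPACE, even when the dimension is not fixed.

Indeed, the step of this method is firmly nonexpansive, with fixed set $U^*$ [11]. Thus (4) holds with its last term replaced by $\|u^{k+1}-u^k\|^2$. Moreover,

$$\|u^{k+1}-[u^{k+1}+f(u^{k+1})]^+\|\le\|u^{k+1}-u^k\|.$$

The argument for (18) and (19) then shows that $2^{\operatorname{poly}(L)}$ steps bring the iterate within $1/6$ of its limit. By nonexpansiveness, rounding errors at most add up, so polynomially many digits suffice. Each step can be computed in polynomial space by trying all possible sets of positive components.

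Hence, unless PSPACE = EXPTIME, the limit of the extragradient method is strictly harder to predict than the limit of the implicit method it approximates.
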